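# Sharp limits on separate penalty parameters for the boundedness of dual augmented Lagrangian sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a single penalty parameter, the safeguarded augmented Lagrangian method has bounded dual sequences at feasible limit points satisfying relaxed quasinormality (RQN), and hence under the constant rank condition CRSC. We determine how far this extends when each constraint has its own parameter. Let $r$ and $R$ be the smallest and the largest parameter. The result persists when $R=O(r)$, and for $C^\infty$ constraints this cannot be relaxed. Even with Powell's update, exact local minimization and $R/r$ diverging arbitrarily slowly, the dual sequence may diverge under CRSC, and the primal sequence may converge to a non-KKT point under RQN. For analytic constraints there is a second threshold: $R=O(r^2)$ gives bounded dual sequences under CRSC and KKT limit points under RQN. Polynomial examples, with Powell's update and suitable vanishing tolerances, show that the exponent 2 is optimal in both statements, and that $R=O(r)$ remains optimal for boundedness under RQN. For unrestricted parameters, the weakest condition ensuring boundedness is classical quasinormality.

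## 1 Introduction

We consider smooth optimization problems with equality and inequality constraints, and the multiplier estimates that an augmented Lagrangian method computes for them. When the constraints are redundant, the set of Lagrange multipliers may be unbounded. Whether the estimates stay bounded then depends on the algorithm as well as on the problem.

For the safeguarded method with one penalty parameter, this question has been settled. Boundedness was proved in [2, 9] under the quasinormality condition (QN) of Hestenes [11]. Andreani, Haeser, Schuverdt and Secchin [4] obtained it under relaxed quasinormality (RQN), and showed that RQN follows from the constant rank of the subspace component condition (CRSC) of [5]. For constraints with locally Lipschitz gradients, Andreani, Haeser, Prado and Secchin [3] proved that RQN is equivalent to the local error bound, and that no weaker condition suffices. Composite objectives are treated in [12], and growing safeguards in [7].

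However, Powell's method [14] gives each constraint its own penalty parameter, and increases only those of the constraints that remain too violated. This option is retained in the safeguarded algorithm of [1]. It does no harm under QN, which involves only the signs of the constraint violations. For linear equations, this insensitivity to weights is familiar from the work of Stewart [15] and Todd [16]. In contrast, RQN compares the sizes of the violations, and unequal weights distort that comparison.

Our purpose is to find how unequal the parameters may be before the conclusions of [4] are lost. Let $r_k$ and $R_k$ be the smallest and the largest parameter at iteration $k$. The argument of [4] still works if $R_k=O(r_k)$. Beyond this regime, we prove the following about feasible limit points.

- **Smooth constraints.** Any unbounded ratio $R_k/r_k$ is too much (Theorem 5). There are $C^\infty$ problems on which Powell's update gives a divergent dual sequence under CRSC, or convergence to a non-KKT point under RQN. Every iterate is a strict local minimizer of its subproblem, and the safeguarding rule is arbitrary.
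- **Analytic constraints.** Under CRSC, the dual sequence is $O(1+R_k/r_k^2)$ (Theorem 3). Under RQN and $R_k=O(r_k^2)$, it is $O(\sqrt{R_k/r_k})$ and the limit point is KKT (Theorem 4).
- **Optimality.** The resulting thresholds are optimal for polynomial problems, even with Powell's update and the usual projected multipliers (Theorem 6). These examples use inexact subproblem solutions, with suitable tolerances tending to zero.

To our knowledge, no such thresholds were known. The upper bounds rest on a version of the Bochnak–Łojasiewicz inequality [8] that is uniform in the weights. An earlier use of Łojasiewicz-type inequalities to control augmented Lagrangian sequences is in [6].

Section 2 describes the algorithm and the constraint qualifications. Section 3 proves the upper bounds and their sharpness. Section 4 treats convergent primal sequences and other ways of solving the subproblems. Section 5 characterizes QN and collects the thresholds, and Section 6 contains final remarks.

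**Notation.** The Euclidean norm is $\|\cdot\|$, the canonical basis vectors are $e_i$, and $z_+$ is the componentwise positive part of $z$. The columns of $\nabla c(x)$ are the gradients of the components of $c$. For an index set $S$, the corresponding subvector of $c$ is $c_S$.

## 2 Preliminaries

Let $f\colon\mathbb R^n\to\mathbb R$, $h\colon\mathbb R^n\to\mathbb R^m$ and $g\colon\mathbb R^n\to\mathbb R^p$ be of class $C^1$, and consider

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0. \tag{P}$$

We write $\Omega$ for the feasible set, $c=(h,g)$ for the constraints, and $c^+=(h,g_+)$ for their violations. Given $\rho\in\mathbb R^{m+p}$ with positive entries and $\bar\nu\in\mathbb R^m\times\mathbb R^p_+$, the augmented Lagrangian is

$$L_{\rho,\bar\nu}(x)=f(x)+\sum_{i\le m}\frac{(\bar\nu_i+\rho_ic_i(x))^2}{2\rho_i}+\sum_{i>m}\frac{(\bar\nu_i+\rho_ic_i(x))_+^2}{2\rho_i}.$$

---

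**Algorithm 1** Safeguarded method with separate penalty parameters

Fix $\tau\in(0,1)$, $\gamma>1$, nonnegative tolerances $\varepsilon_k\to0$, and a compact box $\mathcal B=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$ containing $0$. Start from $\rho^1>0$ and $\bar\nu^1\in\mathcal B$. For $k=1,2,\dots$:

**Step 1.** Find $x^k$ with $\|\nabla L_{\rho^k,\bar\nu^k}(x^k)\|\le\varepsilon_k$.

**Step 2.** Put $V_i^k=c_i(x^k)$ for $i\le m$ and $V_i^k=\min\{-c_i(x^k),\bar\nu_i^k/\rho_i^k\}$ for $i>m$. Let $\Gamma_1=\emptyset$ and, for $k>1$,

$$\Gamma_k=\{i\mid |V_i^k|>\tau\|V^{k-1}\|_\infty\}.$$

Choose $\rho^{k+1}\ge\rho^k$ with $\rho_i^{k+1}\ge\gamma\rho_i^k$ for all $i\in\Gamma_k$.

**Step 3.** Choose $\bar\nu^{k+1}\in\mathcal B$.

---

The dual sequence is

$$\nu_i^k=\bar\nu_i^k+\rho_i^kc_i(x^k)\quad(i\le m),\qquad \nu_i^k=(\bar\nu_i^k+\rho_i^kc_i(x^k))_+\quad(i>m), \tag{1}$$

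so Step 1 gives $\nabla f(x^k)+\nabla c(x^k)\nu^k\to0$. We set

$$r_k=\min_i\rho_i^k,\qquad R_k=\max_i\rho_i^k.$$

The algorithm of [4] is an instance with $r_k=R_k$. By *Powell's update* we mean $\rho_i^{k+1}=\gamma\rho_i^k$ for $i\in\Gamma_k$ and $\rho_i^{k+1}=\rho_i^k$ otherwise; see [1, 14]. By *projected multipliers* we mean that $\bar\nu^{k+1}$ is the projection of $\nu^k$ onto $\mathcal B$.

**Definition 1** ([4, 11]). *Let $\bar x\in\Omega$. Consider the pairs formed by a nonzero $\nu\in\mathbb R^m\times\mathbb R_+^p$ with $\nabla c(\bar x)\nu=0$ and a sequence $z^k\to\bar x$ such that*

$$\nu_ic_i(z^k)>0\quad\text{for all }k\text{ and all }i\text{ with }\nu_i\ne0. \tag{2}$$

*QN holds at $\bar x$ if no such pair exists. RQN holds at $\bar x$ if no such pair also satisfies*

$$|c_i^+(z^k)|=o\Big(\min_{j:\,\nu_j\ne0}|c_j(z^k)|\Big)\quad\text{for all }i\text{ with }\nu_i=0. \tag{3}$$

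**Definition 2** ([5]). *Let $\mathcal K(\bar x)$ be the convex cone generated by the vectors $\pm\nabla h_i(\bar x)$ and the gradients of the inequalities active at $\bar x\in\Omega$. Let $S$ index the equalities and those active inequalities for which $-\nabla c_i(\bar x)\in\mathcal K(\bar x)$. CRSC holds at $\bar x$ if $\nabla c_S(x)$ has constant rank near $\bar x$.*

We will use the following known facts.

**Theorem 1.** *Let $\bar x\in\Omega$.*

(a) *If CRSC holds at $\bar x$, then RQN holds at $\bar x$ [4], and $c_S$ vanishes on $\Omega$ near $\bar x$ [5].*

(b) *If $\nabla c$ is Lipschitz near $\bar x$, then RQN holds at $\bar x$ if and only if, for some $\kappa>0$,*

$$\operatorname{dist}(x,\Omega)\le\kappa\|c^+(x)\|\quad\text{for all }x\text{ near }\bar x \tag{4}$$

*(see [3]).*

A small example shows what unequal parameters can do.

**Example 1.** Minimize $-s$ over $(w,s)\in\mathbb R^2$ subject to $s^2+w=0$, $s^2-w=0$ and $s=0$. The rank is always 2, so CRSC holds at the origin. For $\bar\nu=0$ and $\rho=(R,R,r)$, the augmented Lagrangian is the strongly convex function $-s+R(w^2+s^4)+rs^2/2$. Its minimizer satisfies $w=0$ and $4Rs^3+rs=1$. If $R=o(r^3)$, then $rs\to1$ and

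$$\nu_1=\nu_2=Rs^2\sim R/r^2.$$

Thus the admissible choice $r_k=\gamma^k$, $R_k=\gamma^{5k/2}$ gives an unbounded dual sequence.

We now fix the setting for the upper bounds. Let $\bar x\in\Omega$ be the limit of a subsequence $\{x^k\}_{k\in K}$ generated by Algorithm 1. Limits and the symbols $O$ and $o$ refer to $k\in K$. Define

$$\pi_i^k=\rho_i^kc_i^+(x^k),\qquad E_k=(\pi^k)^Tc(x^k)=\sum_i\rho_i^kc_i^+(x^k)^2,\qquad d_k=\operatorname{dist}(x^k,\Omega).$$

Let $B=\max_{\bar\nu\in\mathcal B}\|\bar\nu\|$. By (1) and Step 1, there is $G>0$ such that, for $k\in K$,

$$\|\nu^k-\pi^k\|\le B,\qquad\|\nabla c(x^k)\pi^k\|\le G. \tag{5}$$

The definitions also give

$$\|\pi^k\|^2\le R_kE_k,\qquad r_k\|c^+(x^k)\|^2\le E_k, \tag{6}$$

$$\|c^+(x^k)\|\le\|V^k\|\le\|c^+(x^k)\|+B/r_k,\qquad(\nu^k)^Tc(x^k)\ge-B\|V^k\|. \tag{7}$$

For the last inequality, note that $\nu_i^k\ne0$ implies $|V_i^k|=|c_i(x^k)|$ and $\nu_i^kc_i(x^k)\ge\bar\nu_i^kc_i(x^k)$.

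Finally,

$$R_k=O(r_k^2)\quad\Longrightarrow\quad\lim_{k\in K}V^k=0. \tag{8}$$

Indeed, if $r_k\to\infty$, this follows from (7). Otherwise, all parameters are bounded by monotonicity. Then $\Gamma_k$ is eventually empty, and $\|V^k\|_\infty$ decreases geometrically.

## 3 Main results

We begin with comparable parameters. The proof is that of [4, Theorem 3], with the weights taken into account.

**Theorem 2.** *If RQN holds at $\bar x$ and $R_k=O(r_k)$, then $\{\nu^k\}_{k\in K}$ is bounded and $\bar x$ is a KKT point.*

*Proof.* Suppose that the dual subsequence is unbounded. By (5), along a further subsequence we have $\|\pi^k\|\to\infty$ and $\pi^k/\|\pi^k\|\to\nu$, where $\nabla c(\bar x)\nu=0$.

If $\nu_i\ne0$, then $c_i(x^k)=\pi_i^k/\rho_i^k$ eventually has the sign of $\nu_i$ and modulus at least $|\nu_i|\|\pi^k\|/(2R_k)$. If $\nu_i=0$, then $|c_i^+(x^k)|\le|\pi_i^k|/r_k=o(\|\pi^k\|/R_k)$. Hence (2) and (3) hold, contradicting RQN.

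By (8), $V^k\to0$ on $K$. For an inequality inactive at $\bar x$, this forces $\bar\nu_i^k/\rho_i^k\to0$, so $\nu_i^k=0$ eventually. Every limit point of $\{\nu^k\}_{k\in K}$ is therefore a Lagrange multiplier. $\square$

To allow larger ratios, we need an estimate that does not depend on the weights. For a single function, the next lemma is an instance of the Bochnak–Łojasiewicz inequality [8]. We use the curve selection lemma [13]: a point in the closure of a semianalytic set is the initial point of an analytic arc that lies in the set for all small positive values of its parameter.

**Lemma 1.** *Let $\Phi$ be a vector-valued map, analytic near $0$, with $\Phi(0)=0$. There is a neighbourhood of $0$ in which*

$$\pi^T\Phi(z)\le2\|z\|\,\|\nabla\Phi(z)\pi\|$$

*for every vector $\pi$ satisfying $\pi_i\Phi_i(z)\ge0$ for all $i$.*

*Proof.* Otherwise, the semianalytic set defined by

$$\|\pi\|^2=1,\qquad\pi_i\Phi_i(z)\ge0\ \text{ for all }i,\qquad(\pi^T\Phi(z))^2>4\|z\|^2\|\nabla\Phi(z)\pi\|^2$$

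has a point with $z=0$ in its closure. Take an analytic arc $(z(t),\pi(t))$ from that point into the set. Then $z(t)$ is not identically zero, so it vanishes at $t=0$ to some order $a\ge1$, and $t\|z'(t)\|=(a+o(1))\|z(t)\|$.

Each $\Phi_i(z(t))$ is either identically zero or vanishes to an order $b_i\ge a$. In the latter case, $t\frac{d}{dt}\Phi_i(z(t))=(b_i+o(1))\Phi_i(z(t))$. Since the products $\pi_i\Phi_i$ are nonnegative,

$$(a-o(1))\,\pi^T\Phi(z)\le t\,z'(t)^T\nabla\Phi(z)\pi\le(a+o(1))\|z\|\,\|\nabla\Phi(z)\pi\|.$$

For small $t>0$, this contradicts the strict inequality defining the set. $\square$

Apply the lemma to the constraints active at $\bar x$. The other components of $\pi^k$ eventually vanish, so (5) gives

$$c\text{ analytic near }\bar x\quad\Longrightarrow\quad E_k\le2G\|x^k-\bar x\|\to0. \tag{9}$$

**Theorem 3.** *If $c$ is analytic near $\bar x$ and CRSC holds at $\bar x$, then*

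$$\|\nu^k\|=O(1+R_k/r_k^2).$$

*In particular, $\{\nu^k\}_{k\in K}$ is bounded when $R_k=O(r_k^2)$.*

*Proof.* We proceed in three steps.

*The components $\pi_i^k$ with $i\notin S$ are bounded.* This is clear for inactive constraints. For each active $i\notin S$, separating $-\nabla c_i(\bar x)$ from $\mathcal K(\bar x)$ gives a vector in the polar of $\mathcal K(\bar x)$ whose product with $\nabla c_i(\bar x)$ is negative. The sum $v$ of these vectors satisfies $\nabla c_S(\bar x)^Tv=0$, and $\nabla c_i(\bar x)^Tv<0$ for all active $i\notin S$.

By constant rank, the projection $v^k$ of $v$ onto $\ker\nabla c_S(x^k)^T$ tends to $v$. From (5),

$$\sum_{i\notin S}\pi_i^k\,\nabla c_i(x^k)^Tv^k=O(1).$$

Since these $\pi_i^k$ are nonnegative, they are bounded. Consequently, $\nabla c_S(x^k)\pi_S^k$ is bounded too.

*We have $d_k=O(1/r_k)$.* Let $I\subseteq S$ index a basis of the columns of $\nabla c_S(\bar x)$. If $I$ is empty, then $c_S$ vanishes near $\bar x$ and the theorem is already proved. Otherwise, the constant rank theorem gives $c_S=\Phi\circ c_I$ near $\bar x$, with $\Phi$ analytic and $\Phi(0)=0$.

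Put $z^k=c_I(x^k)$. By Theorem 1(a), $\|z^k\|=O(d_k)$. Moreover,

$$\nabla c_S(x^k)\pi_S^k=\nabla c_I(x^k)\nabla\Phi(z^k)\pi_S^k,$$

and $\nabla c_I(\bar x)$ is injective, so $\nabla\Phi(z^k)\pi_S^k$ is bounded. Lemma 1 yields $(\pi_S^k)^Tc_S(x^k)=O(d_k)$. The remaining terms of $E_k$ are $O(d_k)$ by the first step, because $c^+$ is locally Lipschitz and vanishes on $\Omega$. By (4) and (6),

$$r_kd_k^2\le\kappa^2E_k=O(d_k),$$

which proves the claim.

*Conclusion.* Suppose that $\|\pi^k\|/(1+R_k/r_k^2)\to\infty$ along a subsequence on which $\pi^k/\|\pi^k\|\to\nu$. Then $\nu$ is supported on $S$ and $\nabla\Phi(0)\nu_S=0$. Taylor's formula gives

$$\nu^Tc(x^k)=\nu_S^T\Phi(z^k)=O(\|z^k\|^2)=O(1/r_k^2).$$

On the other hand, $\nu_i\pi_i^k>0$ eventually whenever $\nu_i\ne0$. Hence, for large $k$,

$$\nu^Tc(x^k)=\sum_{i:\,\nu_i\ne0}\frac{\nu_i\pi_i^k}{\rho_i^k}\ge\frac{\nu^T\pi^k}{R_k}\ge\frac{\|\pi^k\|}{2R_k}.$$

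Thus $\|\pi^k\|=O(R_k/r_k^2)$, a contradiction. The result follows from (5). $\square$

Example 1 attains the order in Theorem 3. Under RQN alone the multipliers can grow faster, so we need a stationarity criterion that tolerates some growth.

**Lemma 2.** *Suppose that $\nabla c$ is Lipschitz near $\bar x$ and that RQN holds at $\bar x$. If $(1+\|\nu^k\|)\|V^k\|\to0$ on $K$, then $\bar x$ is a KKT point.*

*Proof.* Take a closed ball $U$ centred at $\bar x$ and a constant $M$ such that (4) holds on $U$ and

$$\|c(z)-c(x)-\nabla c(x)^T(z-x)\|\le M\|z-x\|^2\quad\text{for }x,z\in U. \tag{10}$$

Let $u^k=\nabla c(x^k)\nu^k$, which tends to $-\nabla f(\bar x)$. Put $A_k=1+2M\|\nu^k\|$, so that $A_k\|V^k\|\to0$, and define

$$F_k(z)=-(u^k)^T(z-x^k)+A_k\|z-x^k\|^2.$$

For $z\in\Omega\cap U$ we have $(\nu^k)^Tc(z)\le0$. Thus (7) and (10) give, for large $k$,

$$F_k(z)\ge-B\|V^k\|+\tfrac12A_k\|z-x^k\|^2.$$

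A projection $y^k$ of $x^k$ onto $\Omega$ eventually lies in $U$ and satisfies $\|y^k-x^k\|\le\kappa\|V^k\|$. Hence $F_k(y^k)=O(\|V^k\|)$. A minimizer $z^k$ of $F_k$ on $\Omega\cap U$ therefore satisfies

$$A_k^2\|z^k-x^k\|^2=O(A_k\|V^k\|)\to0.$$

It follows that $z^k\to\bar x$ and $\nabla F_k(z^k)\to\nabla f(\bar x)$.

For large $k$, the point $z^k$ is interior to $U$. Put $\ell_k=\|\nabla F_k(z^k)\|+1$. By (4) and exact penalization [10, Proposition 2.4.3], $z^k$ is an unconstrained local minimizer of $F_k+\kappa\ell_k\|c^+(\cdot)\|$. The chain rule shows that $z^k$ is a KKT point for minimizing $F_k$ on $\Omega$, with a multiplier of norm at most $\kappa\ell_k$. These multipliers are bounded, and passing to the limit proves the lemma. $\square$

**Theorem 4.** *Suppose that $c$ is analytic near $\bar x$, that RQN holds at $\bar x$, and that $R_k=O(r_k^2)$. Then*

$$\|\nu^k\|=O\big(\sqrt{R_k/r_k}\big),\qquad d_k=O(1/r_k),$$

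*and $\bar x$ is a KKT point.*

*Proof.* Let $y^k$ be a projection of $x^k$ onto $\Omega$. Since $(\pi^k)^Tc(y^k)\le0$, estimates (5) and (10) give

$$E_k\le(\pi^k)^T\big(c(x^k)-c(y^k)\big)\le Gd_k+M\|\pi^k\|d_k^2.$$

By (4) and (6), $d_k\le\kappa\sqrt{E_k/r_k}$ and $\|\pi^k\|\le\sqrt{R_kE_k}$. Therefore

$$E_k\le G\kappa\sqrt{E_k/r_k}+M\kappa^2\sqrt{R_kE_k/r_k^2}\;E_k.$$

The coefficient of $E_k$ in the last term tends to zero, by (9) and the assumption on $R_k$. Thus $E_k\le4G^2\kappa^2/r_k$ for large $k$, and both estimates follow.

If $r_k\to\infty$, then $\|\nu^k\|=O(\sqrt{r_k})$, while $\|V^k\|=O(1/r_k)$ by (6) and (7). Otherwise, $\{\nu^k\}_{k\in K}$ is bounded and $V^k\to0$ by (8). Lemma 2 applies in both cases. $\square$

We turn to the lower bounds. The first shows that, without analyticity, neither conclusion of Theorem 2 survives any relaxation of $R_k=O(r_k)$. Call $\varphi\colon[1,\infty)\to[1,\infty)$ a *growth function* if it is nondecreasing and unbounded.

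**Theorem 5.** *There are two problems, each with three $C^\infty$ equality constraints and a convex quadratic objective, such that:*

(a) *in the first, the origin is feasible and satisfies CRSC;*

(b) *in the second, the origin is feasible, satisfies RQN, and is not a KKT point.*

*For either problem, the following holds for all $\tau$, $\gamma$ and $\mathcal B$, every rule in Step 3, and every growth function $\varphi$. With Powell's update, $\varepsilon_k=0$ and a suitable $\rho^1$, Algorithm 1 has a run in which each $x^k$ is a strict local minimizer of its subproblem, and*

$$x^k\to0,\qquad\|\nu^k\|\to\infty,\qquad R_k\le r_k\varphi(r_k)\ \text{ for all }k.$$

*Proof.* *The problems.* Take $n=2$ and $f=0$ for (a), and $n=3$ and $f=(x_3-1)^2/2$ for (b). Let $\chi\in C^\infty(\mathbb R^n)$ be supported in $\|y\|\le1/4$, with $\chi(y)=1+\|y\|^2$ for $\|y\|\le1/8$. Set

$$\ell_j=2^{-j!},\qquad a_j=\sqrt{\ell_{j+1}}=\ell_j^{(j+1)/2},\qquad\mathcal U=\{e_1,e_2,e_1+e_2\},$$

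$$q(x)=\sum_{j\ge3}\sum_{u\in\mathcal U}a_j\,\chi(x/\ell_j-u),\qquad h(x)=(x_1,x_2,q(x)).$$

The summands have disjoint supports, and $a_j\ell_j^{-N}\to0$ for every $N$. Thus $q$ is $C^\infty$, $\nabla q(0)=0$, and $q$ vanishes when $x_1=x_2=0$.

In (a) the rank of $\nabla h$ is always 2, so CRSC holds. In (b) the solutions of $\nabla h(0)\nu=0$ are the multiples of $(0,0,1)$. Conditions (2) and (3) would require $q\ne0$ and $|x_1|+|x_2|=o(|q|)$, whereas $q=O(|x_1|+|x_2|)$. Hence RQN holds. Since $\nabla f(0)=-e_3$, the origin is not a KKT point.

*Local minimizers.* Let $W_{j,u}$ be the closed ball with centre $\ell_ju$ and radius $\ell_j/8$, which we call a ball of level $j$. On it,

$$q\ge a_j,\qquad\tfrac78\ell_j\le\|h\|_\infty\le\tfrac98\ell_j. \tag{11}$$

Suppose that $\rho_1,\rho_2\ge1$. Up to an additive constant, $L_{\rho,\bar\nu}=\rho_3q^2/2+T$, where $|T|\le C_0\max\{\rho_1,\rho_2\}$ on all these balls and $C_0$ depends only on $B$. The term $\rho_3q^2/2$ is larger on the boundary of $W_{j,u}$ than at its centre by at least $\rho_3a_j^2/64$.

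Fix $C>\max\{128C_0,B,1\}$ and put $\sigma_j=C/a_j^2$. If

$$\rho_3\ge\sigma_j\max\{\rho_1,\rho_2\}, \tag{12}$$

then $L_{\rho,\bar\nu}$ attains its minimum over $W_{j,u}$ at an interior point $x$. There,

$$\nu_3=\bar\nu_3+\rho_3q(x)\ge C/a_j-B>0. \tag{13}$$

The Hessian of $L_{\rho,\bar\nu}$ at $x$ dominates $\nu_3\nabla^2q(x)$, which is positive definite. So $x$ is a strict local minimizer. If $u_i=0$ for an index $i\in\{1,2\}$, stationarity reads $\bar\nu_i+(\rho_i+2\nu_3a_j/\ell_j^2)x_i=0$. Hence

$$|x_i|\le B/\rho_i. \tag{14}$$

All iterates below are minimizers of this kind.

*The effect of Powell's update.* Choose $j_0\ge3$ such that $\frac98\ell_{j+1}<\min\{a_j,\frac78\tau\ell_j\}$ for all $j\ge j_0$. A *$u$-move of stage $j$* consists of an iteration in $W_{j+1,u}$ followed by one in $W_{j,u}$. Both are available when (12) holds at level $j+1$.

The first iteration of a move will either start the run or follow an iterate of level at most $j$. By (11), it has $\Gamma_k=\emptyset$. At the second iteration, $\Gamma_k$ contains $3$ and every $i\in\{1,2\}$ with $u_i=1$. By (14), it contains nothing else provided that

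$$B/r_k\le\tau\ell_{j+1}/2. \tag{15}$$

Thus an $(e_1+e_2)$-move multiplies all three parameters by $\gamma$. Under (15), an $e_1$-move followed by an $e_2$-move acts as

$$(r,r,R)\mapsto(\gamma r,r,\gamma R)\mapsto(\gamma r,\gamma r,\gamma^2R).$$

None of these moves decreases $\rho_3/\max\{\rho_1,\rho_2\}$.

*The run.* Start from $\rho^1=(r,r,\sigma_{j_0+1}r)$, where $r\ge1$ and $\varphi(r)\ge\sigma_{j_0+1}$. Inductively, stage $j\ge j_0$ begins with parameters $(r,r,R)$ satisfying $\sigma_{j+1}\le R/r\le\varphi(r)$.

First make $(e_1+e_2)$-moves, at least one, until (15) holds and $\varphi(r)\ge\gamma\sigma_{j+2}$. Then make pairs of $e_1$- and $e_2$-moves for as long as $R/r<\sigma_{j+2}$. This takes finitely many iterations, preserves $R_k\le r_k\varphi(r_k)$, and gives the starting condition of stage $j+1$. The levels tend to infinity, so $x^k\to0$, and $\nu_3^k\to\infty$ by (13). $\square$

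For the analytic case, we use polynomial problems in $x=(w,s,t)$ of the form

$$\min f(t)\quad\text{s.t.}\quad q(s,t)+w=0,\quad q(s,t)-w=0,\quad s=0, \tag{16}$$

where $q$ is divisible by $s$ and $\nabla q(0,0)=0$. RQN always holds at the origin. Indeed, the solutions of $\nabla h(0)\nu=0$ are the multiples of $(1,1,0)$. If $h_1$ and $h_2$ have the same strict sign, then $0<\min\{|h_1|,|h_2|\}\le|q|=O(|h_3|)$, which is incompatible with (3).

The next lemma shows that Powell's update can reach the parameters we need.

**Lemma 3.** *In (16), suppose that $f'(t_0)=0$ and $\nabla q(0,t_0)=0$, and put $x^\circ=(0,0,t_0)$. Let $\psi$ be a growth function. Let $\hat r_j$ and $\sigma_j$ be integer powers of $\gamma$ tending to infinity, with $\sigma_j\le\psi(\hat r_j)$ and $\sigma_j=o(\hat r_j^2)$. Define*

$$\Psi_j(s,t)=f(t)+\sigma_j\hat r_j\,q(s,t)^2+\hat r_js^2/2.$$

*Suppose that there are $(s_j,t_j)\to0$ with*

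$$\nabla\Psi_j(s_j,t_j)\to0,\qquad\sigma_j\hat r_j|q(s_j,t_j)|\to\infty. \tag{17}$$

*Then Algorithm 1, with Powell's update, projected multipliers, $\rho^1=(1,1,1)$, $\bar\nu^1=0$ and suitable $\varepsilon_k\to0$, has a run with the following properties. The primal sequence is bounded and its set of limit points is $\{0,x^\circ\}$. The dual sequence diverges along a subsequence on which $x^k\to0$. Finally, $R_k\le r_k\psi(r_k)$ for all $k$.*

*Proof.* Passing to a subsequence, we may assume that $\hat r_1\ge1$, $\hat r_{j+1}\ge\gamma^2\hat r_j$ and $\sigma_{j+1}\ge\sigma_j\ge\gamma^2$. We may also assume that $\sigma_j\hat r_j|q(s_j,t_j)|>\lambda_{\max}-\lambda_{\min}$, and that

$$|q(s_j,t_j)|\le|s_j|,\qquad|q(s,t_0)|\le|s|\ \text{ for }|s|\le B/\hat r_1. \tag{18}$$

The gradient of a subproblem is

$$\nabla f+(\nu_1+\nu_2)\nabla q+(\nu_1-\nu_2,\ \nu_3,\ 0). \tag{19}$$

We build the run in stages. Stage $j$ begins with $\bar\nu_1=\bar\nu_2$, $\bar\nu_3=0$ and $\rho=(R,R,r)$, where $r$ and $R$ are powers of $\gamma$ with $r\le\hat r_j$ and $1\le R/r\le\sigma_j$. It has three parts.

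*First, raise the parameters.* An iteration at $x^\circ$ changes neither $\rho$ nor $\bar\nu$, and makes the next threshold in Step 2 zero. For small $\delta>0$, following it by $x^\circ+\delta(1,1,0)$ multiplies both $R$ and $r$ by $\gamma$. Following it by $x^\circ+\delta(1,0,0)$ multiplies only $R$ by $\gamma$. Repeat the first pair of iterations until $r=\hat r_j$, and then the second until $R=\sigma_j\hat r_j$.

This finite list of penalty vectors does not depend on $\delta$. As $\delta\to0$, all changes in the multipliers and all gradients (19) tend to zero. Choose $\delta$ so that these gradients have norm at most $1/j$ and, at the end, $|\bar\nu_1-\bar\nu_2|+|\bar\nu_3|\le1/j$.

*Second, take $x^k=(0,s_j,t_j)$.* The gradient (19) equals

$$(0,\nabla\Psi_j(s_j,t_j))+O(\|\nabla q(s_j,t_j)\|+1/j),$$

which tends to zero. For $i=1,2$, the estimate $\nu_i^k=\bar\nu_i^k+\sigma_j\hat r_jq(s_j,t_j)$ diverges with $j$. Both estimates are projected onto the same endpoint of $[\lambda_{\min},\lambda_{\max}]$, which restores $\bar\nu_1=\bar\nu_2$.

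*Third, take $x^k=(0,-\bar\nu_3/r,t_0)$,* using the current $\bar\nu_3$ and $r$. This gives $\nu_3=0$ and $\nu_1=\nu_2$, and projection preserves both relations. At this point $q=O(r^{-2})$ and $\nabla q=O(r^{-1})$, so (19) is $O(1/r+R/r^3)$.

By (18), the last two iterates satisfy $|h_1|=|h_2|\le|h_3|$. Their sets $\Gamma_k$ are therefore among $\emptyset$, $\{3\}$ and $\{1,2,3\}$. During and after these two iterations,

$$\hat r_j\le r\le\gamma^2\hat r_j,\qquad1\le R/r\le\sigma_j.$$

Hence $R/r^3\le\sigma_j/\hat r_j^2\to0$, and stage $j+1$ can begin.

The ratio $R/r$ starts at 1. It increases only when $r=\hat r_j$, and then to at most $\sigma_j\le\psi(\hat r_j)$. This proves the bound on $R_k$. Taking $\varepsilon_k$ to be the norm of (19) at $x^k$ completes the construction. $\square$

**Theorem 6.** *Fix $\tau$, $\gamma$, $\mathcal B$, a growth function $\varphi$ and $\delta\in(0,1)$. With Powell's update, projected multipliers and suitable $\varepsilon_k\to0$, each of the following occurs for a polynomial problem of the form (16).*

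(a) *The constraints are quadratic, RQN holds at the origin, $x^k\to0$ and $R_k\le r_k\varphi(r_k)$ for all $k$, but $\{\nu^k\}$ is unbounded.*

(b) *The constraints are quadratic, CRSC holds at the origin, $x^k\to0$ and $R_k\le r_k^2\varphi(r_k)$ for all $k$, but $\{\nu^k\}$ is unbounded.*

(c) *The origin is a feasible limit point satisfying RQN and $R_k\le r_k^{2+\delta}$ for all $k$, but the origin is not a KKT point.*

*Proof.* We apply Lemma 3 with $\hat r_j=\gamma^j$ for large $j$. Write $[z]_\gamma$ for the largest integer power of $\gamma$ not exceeding $z$.

(a) Take $q=st$, $f=0$, $t_0=0$ and $\psi=\varphi$. Put

$$\sigma_j=[\min\{\varphi(\hat r_j),\hat r_j\}]_\gamma,\qquad\eta_j=1/\log\sigma_j,\qquad(s_j,t_j)=(\eta_j/\hat r_j,\ \sigma_j^{-1/2}).$$

Then $\nabla\Psi_j(s_j,t_j)=(3\eta_j,\ 2\eta_j^2\sqrt{\sigma_j}/\hat r_j)\to0$, while $\sigma_j\hat r_jq(s_j,t_j)=\eta_j\sqrt{\sigma_j}\to\infty$.

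(b) Take $q=s^2$, $f=0$, $t_0=0$ and $\psi(r)=r\varphi(r)$. The rank of $\nabla h$ is always 2, so CRSC holds. Put

$$\theta_j=[\min\{\varphi(\hat r_j),\hat r_j^{1/2}\}]_\gamma,\qquad\sigma_j=\hat r_j\theta_j,\qquad\eta_j=1/\log\theta_j,\qquad(s_j,t_j)=(\eta_j/\hat r_j,\ 0).$$

Then $\nabla\Psi_j(s_j,t_j)=(\eta_j+4\theta_j\eta_j^3/\hat r_j,\ 0)\to0$, while $\sigma_j\hat r_jq(s_j,t_j)=\theta_j\eta_j^2\to\infty$.

(c) Choose a positive integer $N$ with $1/(2N-1)<\delta$, and take

$$a(t)=t^N(1-t),\qquad q=s(s-a(t)),\qquad f=(t-1)^2/2,\qquad t_0=1.$$

The constraint gradients at the origin have zero $t$-component, and $f'(0)=-1$. So the origin is not a KKT point.

Let $\psi(r)=r^{1+\delta}$ and $\sigma_j=[\hat r_j^{1+\delta}]_\gamma$. Since $a(t)a'(t)\sim Nt^{2N-1}$ as $t\to0$, there are $t_j\to0^+$ with $\hat r_ja(t_j)a'(t_j)=1$. Then $a(t_j)^2$ is of order $\hat r_j^{-1-1/(2N-1)}$, and so $\sigma_ja(t_j)^2\to\infty$. We can therefore choose $\beta_j\to1$ satisfying

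$$2\sigma_ja(t_j)^2(1-\beta_j)(2\beta_j-1)=1.$$

For $s_j=\beta_ja(t_j)$, this equation gives

$$2\sigma_j\hat r_jq(s_j,t_j)=-\frac{\hat r_j\beta_j}{2\beta_j-1}\to-\infty.$$

Using $\partial_sq=2s-a(t)$ and $\partial_tq=-sa'(t)$, we obtain

$$\partial_s\Psi_j(s_j,t_j)=0,\qquad\partial_t\Psi_j(s_j,t_j)=t_j-1+\frac{\beta_j^2}{2\beta_j-1}\to0.$$

Thus (17) holds in all three cases. $\square$

## 4 Extensions

The run in Theorem 6(c) has two limit points, whereas the run in Theorem 5(b) converges. This difference cannot be removed. For analytic constraints, Powell's update never converges to a non-KKT point satisfying RQN, however unequal the parameters become.

**Theorem 7.** *Suppose that Algorithm 1 uses Powell's update and that the whole sequence $\{x^k\}$ converges to $\bar x\in\Omega$. If $c$ is analytic near $\bar x$ and RQN holds at $\bar x$, then $\bar x$ is a KKT point.*

*Proof.* If $\{R_k\}$ is bounded, apply Theorem 2. Otherwise, $R_{k+1}>R_k$ for infinitely many $k$. For each such $k$, choose $i\in\Gamma_k$ with $\gamma\rho_i^k=R_{k+1}$. Either $|V_i^k|=|c_i^+(x^k)|$ or $|V_i^k|\le B/\rho_i^k$. Hence, by (9),

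$$R_{k-1}\|V^{k-1}\|_\infty^2\le\frac{\gamma}{\tau^2}\rho_i^k(V_i^k)^2\le\frac{\gamma}{\tau^2}\Big(E_k+\frac{B^2}{\rho_i^k}\Big)\to0$$

along these indices. By (5) and (7), $\|\nu^{k-1}\|\le B+R_{k-1}\|V^{k-1}\|$. Thus Lemma 2 applies along the indices $k-1$. $\square$

The proof of Theorem 5 uses local minimizers with large subproblem values. Once these are excluded, for instance by global minimization, the condition $R_k=O(r_k^2)$ suffices without analyticity.

**Theorem 8.** *Let $x^k\to\bar x\in\Omega$ on $K$, with $c$ of class $C^2$ near $\bar x$. Suppose that, on $K$,*

$$R_k=O(r_k^2),\qquad L_{\rho^k,\bar\nu^k}(x^k)\le L_{\rho^k,\bar\nu^k}(\bar x)+o(1).$$

*If RQN holds at $\bar x$, then the conclusions of Theorem 4 hold. If CRSC holds at $\bar x$, then $\{\nu^k\}_{k\in K}$ is bounded.*

*Proof.* Analyticity entered the proof of Theorem 4 only to ensure Lipschitz gradients and $E_k\to0$. The latter is immediate for bounded parameters. Otherwise $r_k\to\infty$, and the assumption gives

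$$\sum_i\frac{(\nu_i^k)^2}{2\rho_i^k}\le f(\bar x)-f(x^k)+\frac{B^2}{2r_k}+o(1)\to0.$$

By (5), $E_k\le2\sum_i(\nu_i^k)^2/\rho_i^k+2B^2/r_k\to0$. This proves the first assertion, including $d_k=O(1/r_k)$. Given this estimate, the proof of Theorem 3 needs only $\Phi\in C^2$, which the constant rank theorem provides. $\square$

Finally, the iterates in Theorem 6 can be made exactly stationary, at the price of one more variable and an objective that is only $C^1$. Let $b^k\to0$ be the subproblem gradients of the run. Append a free variable, and write $\hat x=(x,y)$ and $\hat x^k=(x^k,2^{-k})$. Take a smooth function $\zeta$, supported in the unit ball and equal to 1 near 0, and replace $f$ by

$$\hat f(\hat x)=f(x)-\sum_k\zeta\big(2^{k+2}(\hat x-\hat x^k)\big)\,(b^k)^T(x-x^k).$$

The summands have disjoint supports and $C^1$ norms of order $\|b^k\|$, so $\hat f$ is $C^1$. Its gradient is unchanged on $y=0$. The points $\hat x^k$ form a run with $\varepsilon_k=0$ and with the same penalty parameters and multipliers.

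## 5 Relationship with quasinormality

When the parameters are unrestricted, none of the relaxation from QN to RQN can be kept. The sufficiency part of the next result is the sign argument of [2, 9].

**Theorem 9.** *A point $\bar x\in\Omega$ satisfies QN if and only if, for every $C^1$ objective and every run of Algorithm 1, the dual sequence is bounded along each subsequence converging to $\bar x$.*

*Proof.* If such a dual subsequence is unbounded, then a limit $\nu$ of $\pi^k/\|\pi^k\|$, taken along indices with $\|\pi^k\|\to\infty$, satisfies $\nabla c(\bar x)\nu=0$ by (5). It also satisfies (2) along a tail of the corresponding iterates. So QN fails.

Conversely, let $\nu$ and $\{z^l\}$ violate QN, and let $J$ be the support of $\nu$. Take $f=0$ and $\bar\nu^k=0$, and set

$$\rho_i^k=k\nu_i/c_i(x^k)\quad(i\in J),\qquad\rho_i^k=\gamma^k\quad(i\notin J),$$

where $x^k=z^{l_k}$. These parameters are positive by (2). Since $c_i(z^l)\to0$ for $i\in J$, we can choose the increasing indices $l_k$ successively so that $\rho^k\ge\gamma\rho^{k-1}$ for $k>1$ and

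$$\gamma^k\|c^+(x^k)\|\le1/k,\qquad k\|\nabla c(x^k)\nu\|\le1/k.$$

Then $\nu^k=k\nu+O(1/k)$ and $\nabla c(x^k)\nu^k\to0$. This is a run converging to $\bar x$ whose dual sequence is unbounded. $\square$

Table 1 collects the thresholds for Algorithm 1.

| Condition at $\bar x$ | Conclusion | $C^1$ or $C^\infty$ constraints | Analytic constraints |
|---|---|---|---|
| QN | bounded dual subsequence | no restriction | no restriction |
| CRSC | bounded dual subsequence | $R_k=O(r_k)$ | $R_k=O(r_k^2)$ |
| RQN | bounded dual subsequence | $R_k=O(r_k)$ | $R_k=O(r_k)$ |
| RQN | $\bar x$ is a KKT point | $R_k=O(r_k)$ | $R_k=O(r_k^2)$ |

Table 1: Sufficient restrictions at a feasible limit point. In the bottom right entry, the exponent cannot be increased. No other restriction can be relaxed by any growth function $\varphi(r_k)$.

## 6 Conclusions

With one penalty parameter, QN, CRSC and RQN give the same guarantee on the dual sequence. Separate parameters distinguish all three. For analytic constraints, boundedness tolerates arbitrary parameters under QN, a quadratic gap between $r_k$ and $R_k$ under CRSC, and only a bounded ratio under RQN.

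The upper bounds are easy to enforce. Raising every parameter to at least a fixed fraction of the largest one retains the conclusions of [4] at feasible limit points. For analytic constraints, a fixed multiple of the square root of the largest parameter already gives bounded multipliers under CRSC and stationarity under RQN.

The necessity part of Theorem 9 uses the freedom allowed in Step 2. For Powell's update alone, QN suffices for boundedness and neither CRSC nor RQN does, but we have not identified the weakest sufficient condition.
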